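# Optimal Pricing with Partially Hallucinated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller whose machine-generated profile of a buyer has $m$ fields, an unknown subset of which is hallucinated. We compare him with a seller who knows that subset, and we determine exactly which guarantees he can meet simultaneously across all $2^m$ subsets, for arbitrary valuations. If the profile is public, the guarantees must sum to at most one. If it is private, they need only sum to at most one along each chain of subsets. The optimal uniform ratio is therefore $2^{-m}$ with a public signal and $1/(m+1)$ with a private one. The latter ratio also holds for any number of bidders under a matroid constraint.

Much better guarantees hold when the data are affiliated with the buyer's value. Tang, Tao, and Wang found the optimal consistency–robustness curve for a signal that, when accurate, equals the value. We prove that the same curve is the optimal frontier over all affiliated data, however noisy. For any number of nested levels of informativeness, we give one mechanism that earns a constant fraction of the optimal revenue at every level.

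## 1 Introduction

A seller who holds reliable data about a buyer faces a classical problem: he conditions the prior on the data and runs the optimal mechanism for the posterior [Mye81]. A profile assembled by a language model or a data broker is harder to use. It may give the buyer's true occupation and city, invent her income and purchase history, and present all four fields with equal confidence. Even the genuine fields predict her valuation only statistically. This leads to our question:

> How much revenue does a seller lose by not knowing which parts of his data are real?

Tang, Tao, and Wang [TTW26a] solved the case of a single number that is either the buyer's exact value or an independent draw from the prior. Their insight is that the buyer may know which case holds, and that the seller can exploit this by keeping the number private. Doing so raises his guarantee from $1/2$ to about $0.822$. Their model leaves out everything between perfect information and none. We show that on this larger range, privacy is worth an exponential factor.

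### 1.1 Our Model

The buyer has a profile $\theta=(\theta_1,\dots,\theta_m)$ and a valuation $v$, drawn from a known joint prior $\mathbb F$. The valuation may be multi-dimensional. The seller observes a signal $s=(s_1,\dots,s_m)$ generated under an unknown *regime* $A\subseteq[m]$:

- The fields in $A$ are *genuine*, so $s_A=\theta_A$.
- The other fields are *hallucinated*. They are drawn afresh from the prior, conditionally on the genuine ones.

The signal has the same distribution in every regime, so inspecting it reveals nothing about $A$. The buyer knows $(A,\theta,v)$, an assumption we relax in Section 3.3. The model of [TTW26a] is the case $m=1$ and $\theta_1=v$.

Let $\mathsf{OPT}_A$ be the optimal expected revenue of a seller who knows $A$. A nonnegative vector $(c_A)_{A\subseteq[m]}$ is *achievable* if every prior admits one mechanism that earns at least $c_A\cdot\mathsf{OPT}_A$ in every regime $A$. Consistency and robustness are the two coordinates $c_{[m]}$ and $c_\emptyset$.

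**Public signal.** The buyer sees $s$ before she acts. The seller can guess the regime and use the optimal mechanism for his guess.

**Private signal.** The buyer acts without seeing $s$. She can now prove that a field is genuine by stating its content. However, she can also disown genuine fields, and so choose the most favorable of exponentially many subsets.

### 1.2 Our Results

Our main result determines both achievable regions. A *chain* is a family of regimes totally ordered by inclusion.

**Theorem 1.1 (Optimal Tradeoff Across Regimes).**

- *(Private signal) A vector $c$ is achievable if and only if*
$$\sum_{A\in\mathcal C}c_A\le 1\qquad\text{for every chain }\mathcal C.\tag{1}$$
- *(Public signal) A vector $c$ is achievable if and only if $\sum_{A\subseteq[m]}c_A\le1$.*

*Achievability holds for arbitrary valuations. The impossibility statements hold even for one item and independent uniform fields.*

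The best uniform guarantee is thus exactly $1/(m+1)$ with a private signal and $2^{-m}$ with a public one. A seller with a private signal loses nothing if he knows only how many fields are genuine.

**Technical Overview.** The proof has two steps.

*Step 1: Removing the incentive to disown fields.* We round $c$ to a random antichain of regimes. A buyer who proves a regime in the antichain receives the optimal menu for that regime. Every other buyer receives either her favorite outcome for free or nothing, arranged so that proving more fields never hurts.

*Step 2: Bounding all mechanisms.* We construct a prior in which each regime has one profitable price range, and larger regimes need much higher prices. The buyer's belief about $s$ in a small regime is an average of her beliefs in a larger one. So any allocation probability sold cheaply in the small regime is, on average, also available cheaply in the larger one. Side bets cannot prevent this, and the regimes of a chain must share one unit of allocation probability.

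**Many Bidders.** Under a matroid constraint, such as a single-item auction, the loss does not grow with the number of bidders.

**Theorem 1.2.** *Consider $n$ independent single-parameter bidders under a matroid constraint, each with $m$ fields and her own regime $A_i$. Let $\mathrm{Pay}_i$ be bidder $i$'s expected payment in Myerson's auction for a seller who knows all the regimes. For every $c$ satisfying (1), one truthful private-signal auction earns at least $\sum_i c_{A_i}\mathrm{Pay}_i$ for all $(A_1,\dots,A_n)$. In particular, the ratio $1/(m+1)$ is achievable for every $n$.*

**Affiliated Data.** For $m=1$, condition (1) says that consistency and robustness sum to at most one. The better tradeoff of [TTW26a],
$$R^\star(C)=\inf_{\beta>0}\Big[1+\beta-C\beta(1+\beta)\ln\big(1+\tfrac1\beta\big)\Big],$$
therefore fails for general data. We show that it holds under affiliation, the standard positive-dependence condition of auction theory [MW82].

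**Theorem 1.3.** *Suppose there is one item and $(\theta,v)$ is affiliated. For any regimes $A\subsetneq B$ and any $C\in[0,1]$, some private-signal mechanism earns at least $C\cdot\mathsf{OPT}_B$ in regime $B$ and at least $R^\star(C)\cdot\mathsf{OPT}_A$ in regime $A$. The constant $R^\star(C)$ cannot be improved.*

Our proof obtains the curve by integrating a maximal inequality for likelihood ratios. The same inequality removes the dependence on the length of a chain.

**Theorem 1.4.** *Suppose there is one item and $(\theta,v)$ is affiliated. For every chain $\mathcal C$, some private-signal mechanism earns at least $\mathsf{OPT}_A/6$ in every regime $A\in\mathcal C$.*

We do not claim that the constant $1/6$ is tight.

### 1.3 Related Work

**Mechanism Design with Predictions.** The consistency–robustness framework is due to Lykouris and Vassilvitskii [LV21]. The closest work to ours is [TTW26a]. From it we take the device of letting the buyer guess the signal, and the hard distribution for Theorem 1.3. Lobel, Moreira, and Mouchtaki [LMM25] study value predictions that are hallucinated with a known probability. Balcan, Prasad, and Sandholm [BPS23] study multi-dimensional side information, with guarantees that depend on the prediction error.

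**Mechanism Design with Private Signals.** A private signal with a known joint distribution can allow full surplus extraction [CM88], and can be unboundedly better than a public one [FLLT18]. Our separation has a different cause: when the regime is known, privacy is worth nothing in our model. Parreiras [Par05] shows that private knowledge about informativeness obstructs full extraction. Hidden samples and informed buyers are studied in [FHL21, TTW26b].

**Mechanism Design with Evidence.** A private signal turns genuine fields into hard evidence [Dye85, GL86]. Sher and Vohra [SV15] analyze optimal pricing with evidence when the seller has a prior over the buyer's evidence. Ali, Lewis, and Vasserman [ALV19] study disclosure without commitment. Strategic withholding also appears in auctions [WBX21] and in classification [KLR+21]. The principle that more evidence must never hurt comes from this literature. To our knowledge, the optimal guarantees against a seller who knows the regime have not been determined before.

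## 2 Preliminary

There is a finite set of outcomes, such as bundles of items. A valuation assigns a nonnegative value to each outcome, and value zero to the null outcome. The prior has finite support. Each field takes at least two values, and every profile in $\Theta_1\times\dots\times\Theta_m$ has positive probability.

In regime $A$, the signal is drawn from the law of $\theta$ given $\theta_A$. It is independent of $(\theta,v)$ given $\theta_A$.

A mechanism maps a report $(B,\theta',v')$ and the signal to a lottery over outcomes and a real payment. Utilities are quasilinear. With a private signal, incentive compatibility (IC) and individual rationality (IR) hold in expectation over $s$, given $(A,\theta,v)$. With a public signal, they hold for every $s$ with $s_A=\theta_A$. We write $\mathrm{Rev}_A$ for the expected revenue in regime $A$.

A *menu* is a finite list of lotteries with nonnegative prices that includes the null outcome at price zero. The buyer breaks ties in the seller's favor. Let $\mathsf{OPT}(\mathbb F\mid\theta_A)$ be the revenue of the best menu for the law of $v$ given $\theta_A$. Negative prices would not help, since all prices could be raised equally until the lowest is zero.

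If $A$ is known, all buyers with the same $\theta_A$ hold the same belief about $s$. Averaging any mechanism over this belief gives an ordinary list of priced lotteries. Hence
$$\mathsf{OPT}_A=\mathbb E\big[\mathsf{OPT}(\mathbb F\mid\theta_A)\big].$$

The following lemma takes care of incentives.

**Lemma 2.1 (Verification).** *Let $(M_A)_{A\subseteq[m]}$ be menus that may depend on $s$ and on the seller's coins. Suppose that, for every realization, every valuation weakly prefers $M_A$ to $M_B$ whenever $B\subseteq A$. Then there is an IC and IR private-signal mechanism in which a buyer in regime $A$ receives her favorite option from $M_A$.*

*Proof.* Let $\delta=\min_\theta\mathbb P[\theta]$, and let $v_{\max}$ bound all values. Consider a report $(B,\theta',v')$. If $\theta'_B=s_B$, give the buyer the favorite option of $v'$ in $M_B$. Otherwise give her nothing and fine her $v_{\max}/\delta$.

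If $B\subseteq A$ and $\theta'_B=\theta_B$, she passes the check and does no better than by reporting truthfully. Any other report misstates a genuine field or claims a hallucinated one. It fails the check with probability at least $\delta$, so its expected utility is at most zero. ∎

A truthful buyer is never fined, and her utility is nonnegative for every signal.

## 3 Mechanisms with Private Signals

### 3.1 The Ladder Mechanism

**Warm-up: Two Fields.** Suppose there is one item. A buyer who proves one field is offered the optimal price given that field. A buyer who proves both is offered the lower of the two prices, and a buyer who proves neither is turned away. This achieves $c_{\{1\}}=c_{\{2\}}=1$. With a public signal, every buyer could recite both fields and take the lower price.

**Proposition 3.1.** *Every $c$ satisfying (1) is achievable with a private signal.*

*Proof.* Let $h(A)$ be the largest total $c$-weight of a chain whose largest element is $A$. This is Stanley's map from the chain polytope to the order polytope [Sta86]. By (1), we have $c_A\le h(A)\le1$. Appending $A$ to a chain that ends at $B$ gives
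$$h(B)\le h(A)-c_A\qquad\text{for all }B\subsetneq A.\tag{2}$$

Draw $\tau$ uniformly from $(0,1]$ and classify the regimes.

- $A$ is *excluded* if $\tau>h(A)$. Then $M_A$ offers only the null outcome.
- $A$ is *priced* if $h(A)-c_A<\tau\le h(A)$. Then $M_A$ is the optimal menu given $\theta_A=s_A$.
- $A$ is *favored* if $\tau\le h(A)-c_A$. Then $M_A$ offers every outcome for free.

By (2), if $B\subsetneq A$ and $B$ is not excluded, then $A$ is favored. So Lemma 2.1 applies. Regime $A$ is priced with probability $c_A$, and then yields expected revenue $\mathsf{OPT}_A$. ∎

For $c_A=1/(m+1)$, the seller simply draws a uniform number from $\{0,\dots,m\}$ and compares it with the number of fields the buyer proves.

### 3.2 Many Bidders

With several bidders, it may be infeasible to serve all the favored ones. We instead let them compete with their values, while priced bidders compete with their virtual values.

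We use the following standard facts about finite-support priors [Mye81, Elk07]. The ironed virtual value $\varphi_i$ is nondecreasing and satisfies $\varphi_i(v)\le v$. Suppose a monotone allocation rule depends on $v_i$ only through $\varphi_i(v_i)$, and a winner pays the smallest value in her support that wins. Then her expected payment is $\mathbb E[\varphi_i(v_i)\mathbf 1[i\text{ wins}]]$. Myerson's auction has this form.

*Proof of Theorem 1.2.* Verify the reports as in Lemma 2.1, fining and removing any bidder who fails. Draw one $\tau$ and classify the reported regimes as in Proposition 3.1. Remove the excluded bidders.

Let $N$ be the set of priced bidders and $W$ the set of favored bidders. Give $i\in N$ the weight $\varphi_i(v_i)$, computed conditionally on her verified fields. Give $i\in W$ the weight $v_i$. Serve a maximum-weight independent set, with fixed tie-breaking.

Let $y_i\ge0$ be the threshold weight at which $i$ starts to win. A favored winner pays $y_i$. A priced winner pays her smallest winning value, which is at least $y_i$ because $\varphi_i(v)\le v$.

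**Incentives.** Fix $\tau$ and the other bidders' reports and signals. These determine $y_i$. For a fixed claimed regime, bidder $i$ faces a threshold price, so reporting her true value is optimal. The fine deters false claims about fields.

Now suppose she claims a proper subset of $A_i$ and is not excluded. Her utility is at most $(v_i-y_i)^+$. By (2), the truthful report makes her favored, which gives exactly $(v_i-y_i)^+$.

**Revenue.** Let $f(S)$ be the maximum weight of an independent subset of $S$. This function is submodular because the constraint is a matroid. Put $\Delta_i=f(N\cup W)-f((N\cup W)\setminus\{i\})$. A favored winner pays $v_i-\Delta_i$, and a loser has $\Delta_i=0$. Replacing the priced bidders' payments by their virtual values, the expected revenue is
$$\mathbb E\Big[f(N\cup W)-\sum_{i\in W}\Delta_i\Big]\ \ge\ \mathbb E[f(N)].$$
The inequality is submodularity, used as in the core property of Vickrey payments [AM02].

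Let $I^*$ be the set of winners in Myerson's auction. Then $f(N)\ge\sum_{i\in I^*\cap N}\varphi_i(v_i)$. Each $i$ belongs to $N$ with probability $c_{A_i}$, independently of all profiles and values. Taking expectations gives $\sum_ic_{A_i}\mathrm{Pay}_i$. ∎

### 3.3 Less Informed Buyers

If hallucinations cannot be guessed, the buyer need not know the regime and the seller need not know how hallucinations are generated. In the next statement the fields may be continuous.

**Proposition 3.2.** *Let $A$ be random and independent of $(\theta,v)$, with a distribution unknown to the seller. Suppose that, given $A$ and all of the buyer's information, each hallucinated field has an atomless distribution. For every $c$ satisfying (1), a truthful mechanism without fines earns at least $\mathbb E[c_A\mathsf{OPT}_A]$, whatever the buyer knows about $A$.*

*Proof.* Ask for a full profile $\theta'$, set $B=\{j:\theta'_j=s_j\}$, and offer the menu $M_B$ of Proposition 3.1. Almost surely $B\subseteq A$, with equality under the truthful report. The truthful report therefore yields the best menu the buyer can obtain. Since $M_A$ depends on $s$ only through $s_A=\theta_A$, the revenue calculation is unchanged. ∎

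Exact matches are also unnecessary. Suppose the buyer knows only $A$ and a type $t$ that determines her valuation. In regime $A$, the genuine fields follow an arbitrary known law given $t$. Each hallucinated field $j$ is an independent draw from a known distribution $\mu_j$.

**Proposition 3.3.** *Suppose that, given any type, the law of each genuine field $j$ is at total variation distance at least $\gamma>0$ from $\mu_j$. For each $A$, let $\mathcal M_A$ be a mechanism with nonnegative payments that is IC and IR in regime $A$. Then one IC and IR mechanism earns at least a $\gamma/(9m)$ fraction of the revenue of $\mathcal M_A$ in every regime $A$.*

*Proof.* We mix in a strictly truthful component, as in [NST12]. The buyer reports a regime $B$, a message for $\mathcal M_B$, and a set $S_j$ for each $j\in B$. With probability $\varepsilon=\gamma/(9m)$, run $\mathcal M_B$. Otherwise pick $j\in[m]$ uniformly, and let her choose an outcome for free with probability
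$$\tfrac12+\tfrac14\,\mathbf 1[j\in B]\Big(\mathbf 1[s_j\in S_j]-\mu_j(S_j)-\tfrac\gamma2\Big).$$

Claiming a genuine field with the best $S_j$ raises the expectation of this probability by at least $\gamma/8$. Claiming a hallucinated field lowers it by $\gamma/8$.

Let $w$ be her value for her favorite outcome. Reporting $B\ne A$ loses at least $(1-\varepsilon)\gamma w/(8m)\ge\varepsilon w$ in the second branch, and gains at most $\varepsilon w$ in the first. So it is optimal to report $A$ and to be truthful in $\mathcal M_A$. ∎

## 4 Optimal Tradeoff Across Regimes (Theorem 1.1)

Proposition 3.1 gives achievability for private signals. For public signals, draw a regime $B$ with probability $c_B$ and offer the optimal menu given $\theta_B=s_B$. With the remaining probability, offer nothing. Wrong guesses yield nonnegative revenue, so $\mathrm{Rev}_A\ge c_A\mathsf{OPT}_A$.

It remains to prove the two impossibility statements. We use one item and the usual posted-price representation.

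**Lemma 4.1.** *Consider finitely many options $(x,p)\in[0,1]\times\mathbb R$, including $(0,0)$, and let $U(z)=\max_{(x,p)}(xz-p)$. There is a measure $G$ on $[0,\infty)$ of mass at most one such that*
$$U(z)=U(0)+\int(z-t)^+\,dG(t)\qquad\text{for all }z\ge0.$$
*A buyer with random value $v$ who selects an optimal option pays at most $\int t\,\mathbb P[v\ge t]\,dG(t)-U(0)$ in expectation. Moreover, $U(0)\ge0$.*

*Proof.* The function $U$ is nonnegative and convex, with slopes in $[0,1]$. Let $G([0,z])$ be its right derivative at $z$. An option that is optimal at $z$ has $x\le G([0,z])$. Therefore $p=xz-U(z)\le\int_{[0,z]}t\,dG(t)-U(0)$. Take expectations with $z=v$. ∎

When the options come from a mechanism, IR allows us to add $(0,0)$ without affecting the optimality of truthful reports. We always do so.

### 4.1 The Worst-Case Prior

Fix an integer $g\ge2$ and put $H=g^{m+2}$. The fields are independent and uniform on $[g^2]$.

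A *pattern* $u$ assigns values to some set of fields, and $|u|$ is the size of that set. List all patterns in order of nondecreasing size, and give the $i$-th pattern $u$ the value $v_u=H^i$.

Given $\theta$, the buyer's value is $v_u$ with probability $g^{|u|}/v_u$ for each pattern $u$ that $\theta$ matches. Otherwise it is zero. These probabilities sum to at most $g^m/(H-1)<1$.

Define the disjoint intervals $J_u=(v_u/g,\,v_u]$ and the revenue curves $r_u(t)=t\,\mathbb P[v\ge t\mid\theta\text{ matches }u]$.

**Lemma 4.2.** *We have $\mathsf{OPT}_A\ge g^{|A|}$ for every $A$. For every pattern $u$ and price $t$,*
$$r_u(t)\le g^{|u|}\big(\mathbf 1[t\in J_u]+3/g\big).$$

*Proof.* Let $u$ and $w$ be patterns on $A$ and $B$. If they disagree on $A\cap B$, the value $v_w$ is impossible given $u$. Otherwise,
$$v_w\,\mathbb P[v=v_w\mid\theta_A=u]=g^{|B|}g^{-2|B\setminus A|}=g^{|A|-|A\triangle B|}.$$
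This equals $g^{|A|}$ if $w=u$, and is at most $g^{|A|-1}$ otherwise. Posting $v_u$ proves the first claim.

For the second claim, $r_u(t)$ is the sum of these quantities over all $w$ with $v_w\ge t$, weighted by $t/v_w$. The weights sum to at most $2$, so the terms with $w\neq u$ contribute at most $2g^{|A|-1}$. The term $w=u$ contributes at most $g^{|A|}$ if $t\in J_u$, and at most $g^{|A|-1}$ otherwise. ∎

### 4.2 Public Signals

Fix a public-signal mechanism. For each $s$, apply Lemma 4.1 to the options generated by all reports, and call the resulting measure $G_s$. It does not depend on the true regime. In regime $A$, the revenue curve given $s$ is $r_{s_A}$. Hence
$$\frac{\mathrm{Rev}_A}{g^{|A|}}\le\mathbb E_s\big[G_s(J_{s_A})\big]+\frac3g.$$
The signal is uniform in every regime. For each $s$, the $2^m$ intervals $J_{s_A}$ are disjoint. Summing over $A$ gives
$$\sum_A\frac{\mathrm{Rev}_A}{g^{|A|}}\le1+\frac{3\cdot2^m}{g}.\tag{3}$$
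If the mechanism achieves $c$, the left side is at least $\sum_Ac_A$. Letting $g\to\infty$ proves $\sum_Ac_A\le1$.

### 4.3 Private Signals

Fix a private-signal mechanism that achieves $c$ on this prior. For each pattern $u$, average the allocation and payment of every report over a uniform signal that matches $u$. Apply Lemma 4.1 to these options to obtain $U_u$ and $G_u$. A buyer in regime $A$ with $\theta_A=u$ faces exactly these options.

Fix a chain $A_0\subsetneq\dots\subsetneq A_N$, and let $u_\ell=\theta_{A_\ell}$ for a uniform $\theta$. Define
$$a_\ell=\mathbb E\big[G_{u_\ell}([0,v_{u_\ell}/g])\big],\qquad y_\ell=\mathbb E\big[G_{u_\ell}(J_{u_\ell})\big].$$
Thus $a_\ell$ is the allocation probability sold cheaply, and $y_\ell$ is the amount sold in the profitable range. Lemmas 4.1 and 4.2 give
$$0\le c_{A_\ell}\,g^{|A_\ell|}\le\mathrm{Rev}_{A_\ell}\le g^{|A_\ell|}(y_\ell+3/g)-\mathbb E[U_{u_\ell}(0)].$$
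It follows that
$$c_{A_\ell}\le y_\ell+3/g\qquad\text{and}\qquad\mathbb E[U_{u_\ell}(0)]\le3g^m.\tag{4}$$

**Lemma 4.3.** *For every $\ell<N$, we have $a_\ell+y_\ell\le a_{\ell+1}+2/g$.*

*Proof.* Condition on $u_\ell$ and put $z=g\,v_{u_\ell}$. Each option under $u_\ell$ is the conditional average of the same report's options under $u_{\ell+1}$. A maximum of averages is at most the average of the maxima, so
$$U_{u_\ell}(z)\le\mathbb E\big[U_{u_{\ell+1}}(z)\mid u_\ell\big].$$
By Lemma 4.1, the left side satisfies
$$U_{u_\ell}(z)/z\ \ge\ (1-1/g)\,G_{u_\ell}([0,v_{u_\ell}])\ \ge\ G_{u_\ell}([0,v_{u_\ell}])-1/g.$$
The ordering of the patterns gives $g^{m+3}\le z\le v_{u_{\ell+1}}/g$. Hence the right side satisfies
$$U_{u_{\ell+1}}(z)/z\ \le\ G_{u_{\ell+1}}([0,v_{u_{\ell+1}}/g])+U_{u_{\ell+1}}(0)/g^{m+3}.$$
Taking expectations and using (4), we get $a_\ell+y_\ell\le a_{\ell+1}+1/g+3/g^3\le a_{\ell+1}+2/g$. ∎

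Since $a_0\ge0$ and $a_N+y_N\le1$, Lemma 4.3 telescopes to $\sum_\ell y_\ell\le1+2N/g$. Together with (4) and $N\le m$, this gives
$$\sum_{\ell=0}^Nc_{A_\ell}\le1+\frac{5(m+1)}g.$$
Letting $g\to\infty$ proves (1) and completes the proof of Theorem 1.1. ∎

**Known Hallucination Rates.** The exponential gap persists when the seller has a prior over regimes. Let each field be genuine independently with known probability $1/(g+1)$. Regime $A$ then has probability proportional to $g^{-|A|}$. By (3), a public signal earns at most a $2^{-m}+3/g$ fraction of $\mathbb E[\mathsf{OPT}_A]$. The ladder mechanism earns a $1/(m+1)$ fraction.

## 5 Affiliated Data (Theorems 1.3 and 1.4)

In this section there is one item, and each $\Theta_j$ is totally ordered. The vector $(\theta,v)$ is *affiliated* if its probability mass function $f$ satisfies $f(x)f(y)\le f(x\vee y)f(x\wedge y)$, where $\vee$ and $\wedge$ act coordinatewise.

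By the four functions theorem [AD78], affiliation implies $\mathbb P[S]\,\mathbb P[T]\le\mathbb P[S\vee T]\,\mathbb P[S\wedge T]$ for all sets $S,T$. Here $S\vee T$ and $S\wedge T$ consist of all pairwise joins and meets. We use two standard consequences.

- **(A1)** Affiliation is preserved by dropping coordinates and by conditioning on their values.
- **(A2)** Let $E$ be upward closed. Let $Q,Q'$ be boxes of positive probability, with every endpoint of $Q$ at most the corresponding endpoint of $Q'$. Then $\mathbb P[E\mid Q]\le\mathbb P[E\mid Q']$.

For (A2), take $S=E\cap Q$ and $T=Q'$.

### 5.1 A Maximal Inequality

Write $r_\theta(p)=p\,\mathbb P[v\ge p\mid\theta]$ and $r(p)=\mathbb E[r_\theta(p)]$. We assume that $v$ is not identically zero, and choose optimal prices among the positive values in its support. For such a price $p$ and any set $E$ of profiles,
$$\mathbb E[r_\theta(p)\mathbf 1_E]=r(p)\,\mathbb P[\theta\in E\mid v\ge p].\tag{5}$$
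If $E$ is upward closed, then (A2) gives
$$\mathbb E[r_\theta(p)\mathbf 1_E]\ge r(p)\,\mathbb P[E].\tag{6}$$

The next lemma says that a high price with low overall revenue is rarely attractive for an individual profile, even if the price is chosen after seeing the profile. The proof is the first-passage argument behind Ville's inequality and its extension to positively dependent variables by Newman and Wright [NW82].

**Lemma 5.1.** *Let $p_0<p_1<\dots<p_k$ be positive values in the support of $v$, and suppose $r(p_i)\le x$ for all $i\ge1$. For $\lambda>0$ and $\kappa\ge0$, let*
$$E=\{\theta:\ r_\theta(p_i)>\lambda r_\theta(p_0)+\kappa\ \text{ for some }i\ge1\}.$$
*Then $E$ is upward closed, and $\mathbb E\big[(\lambda r_\theta(p_0)+\kappa)\mathbf 1_E\big]\le x$.*

*Proof.* By (A2), both $r_\theta(p_i)$ and the ratio $r_\theta(p_i)/r_\theta(p_0)$ are nondecreasing in $\theta$, the latter wherever it is defined. Dividing the $i$-th inequality by $r_\theta(p_i)$ shows that it remains true when $\theta$ increases.

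Let $E_i$ be the set of profiles satisfying one of the first $i$ inequalities, with $E_0=\emptyset$. Each $E_i$ is upward closed. Write $\mathbb P_i$ for the law of $\theta$ given $v\ge p_i$. By (5) and then (A2),
$$\mathbb E\big[(\lambda r_\theta(p_0)+\kappa)\mathbf 1_{E_i\setminus E_{i-1}}\big]\le x\big(\mathbb P_i[E_i]-\mathbb P_i[E_{i-1}]\big)\le x\big(\mathbb P_i[E_i]-\mathbb P_{i-1}[E_{i-1}]\big).$$
The sum over $i$ telescopes to at most $x$. ∎

### 5.2 Two Regimes

*Proof of Theorem 1.3.* Condition on $\theta_A$ and drop the fields outside $B$. By (A1), it suffices to treat $A=\emptyset$ and $B=[m]$ and then average over $\theta_A$.

Let $p^*$ maximize $r$, and put $T=r(p^*)$. Let $p(\theta)$ maximize $r_\theta$, and put $Z(\theta)=r_\theta(p(\theta))$. The two benchmarks are $T$ and $\mathbb E[Z]$.

**Achievability.** The mechanism depends on a function $\phi$ from signals to $[0,1]$.

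- If $p(s)\le p^*$, offer $p(s)$ to a buyer who proves $B$, and offer $p^*$ otherwise.
- If $p(s)>p^*$, offer every buyer the same price. It is $p(s)$ with probability $\phi(s)$ and $p^*$ otherwise.

Proving more fields never raises the price, so Lemma 2.1 applies. When $p(s)>p^*$, define the losses $a(s)=T-r(p(s))$ and $b(s)=Z(s)-r_s(p^*)$. Otherwise set both to zero. Then
$$\mathrm{Rev}_A=T-\mathbb E[\phi a],\qquad\mathrm{Rev}_B=\mathbb E[Z]-\mathbb E[(1-\phi)b].$$

Choose $\phi$ to minimize $\mathbb E[\phi a]$ subject to $\mathbb E[(1-\phi)b]\le(1-C)\mathbb E[Z]$. The choice $\phi\equiv1$ is feasible. By linear programming duality, the minimum equals
$$\max_{\beta\ge0}\Big\{\mathbb E[\min(a,\beta b)]-\beta(1-C)\,\mathbb E[Z]\Big\}.\tag{7}$$

Fix $\beta>0$ and $0<\ell<T$. If $\min(a(s),\beta b(s))>\ell$, then some price $p>p^*$ with $r(p)\le T-\ell$ satisfies $r_s(p)>r_s(p^*)+\ell/\beta$. Apply Lemma 5.1 to all prices $p>p^*$ with $r(p)\le T-\ell$, taking $p_0=p^*$, $\lambda=1$, and $\kappa=\ell/\beta$. Together with (6), it gives
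$$\mathbb P[\min(a,\beta b)>\ell]\le\frac{T-\ell}{T+\ell/\beta}.$$
Since $a\le T$, integrating over $\ell\in(0,T)$ yields
$$\mathbb E[\min(a,\beta b)]\le T\Big[\beta(1+\beta)\ln\big(1+\tfrac1\beta\big)-\beta\Big].$$
We also have $\mathbb E[\min(a,\beta b)]\le\beta\,\mathbb E[b]\le\beta(\mathbb E[Z]-T)$. Average these two bounds with weights $C$ and $1-C$. The objective in (7) is then at most
$$T\Big[C\beta(1+\beta)\ln\big(1+\tfrac1\beta\big)-\beta\Big]\le T\,(1-R^\star(C)).$$
The bound extends to $\beta=0$ by continuity. Hence $\mathrm{Rev}_A\ge R^\star(C)\,T$ and $\mathrm{Rev}_B\ge C\,\mathbb E[Z]$.

**Optimality.** We check that the distribution of [TTW26a] remains hard when consistency is measured on average. Fix $\beta>0$ and put $\bar v=1+1/\beta$. Draw a value with tail probability $\beta(\bar v-t)/t$ for $t\in[1,\bar v]$, and round it down to the grid $1+\varepsilon\mathbb Z$. Call the result $v$. Take $m=1$ and $\theta=v$, which is an affiliated prior. Then
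$$r(t)\le\beta(\bar v-t)^+,\qquad\mathsf{OPT}_\emptyset=1,\qquad\mathsf{OPT}_{\{1\}}=\mathbb E[v]\ge(1+\beta)\ln\big(1+\tfrac1\beta\big)-\varepsilon.$$

Given any mechanism, average its options over $s$. Lemma 4.1 gives $\mathrm{Rev}_\emptyset\le\beta\,U(\bar v)$.

Let $\pi(s)$ be the payment of a buyer whose signal $s$ is genuine. Her utility is at most $s-\pi(s)$. By her IC and IR constraints, every option $(x,p)$ available at signal $s$ satisfies $xs-p\le s-\pi(s)$. Since $s\le\bar v$, it also satisfies $x\bar v-p\le\bar v-\pi(s)$. Averaging over $s$ gives $U(\bar v)\le\bar v-\mathrm{Rev}_{\{1\}}$. Therefore
$$\mathrm{Rev}_\emptyset+\beta\,\mathrm{Rev}_{\{1\}}\le1+\beta.$$
Substitute $\mathrm{Rev}_{\{1\}}\ge C\,\mathbb E[v]$, let $\varepsilon\to0$, and take the infimum over $\beta$. This shows that no guarantee above $R^\star(C)$ is possible. ∎

When $\theta=v$, the argument also recovers the pointwise consistency of [TTW26a]. A buyer with a genuine signal always buys in our mechanism, so her utility $u(s)$ has mean $\kappa\,\mathbb E[v]$ for some $\kappa\le1-C$. Add the mean-zero surcharge $u(s)-\kappa s$ to every report. This preserves IC, IR, and both revenues, and she now pays $(1-\kappa)v$ in expectation over the seller's coins.

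### 5.3 Nested Regimes

The idea is to keep only regimes whose benchmarks are geometrically spaced. Lemma 5.1 then shows that conflicts between their prices cost little.

*Proof of Theorem 1.4.* Let the chain be $A_0\subsetneq\dots\subsetneq A_N$. Define the functions of the signal
$$r_n(p)=p\,\mathbb P[v\ge p\mid\theta_{A_n}=s_{A_n}].$$
For each $p$, they form a martingale in $n$. Let $p_n$ maximize $r_n$, chosen as a function of $s_{A_n}$, and put $Z_n=r_n(p_n)$. The benchmarks $O_n=\mathbb E[Z_n]$ are positive and nondecreasing.

By Lemma 2.1, it suffices to construct random prices $t_0\ge\dots\ge t_N$ with $\mathbb E[r_n(t_n)]\ge O_n/6$. A buyer is offered $t_n$ for the largest $A_n$ contained in the set she proves. She is turned away if there is none.

**Construction.** Draw $\xi$ uniformly from $[0,1)$, and put $L_i=64^{i+\xi}$ for $i\in\mathbb Z$. *Window* $i$ consists of the indices $n$ with $L_i\le O_n<L_{i+1}$. Ignore empty windows, and let $n_i$ be the first index in window $i$. Activate each window independently with probability $\alpha_i=L_i/O_{n_i}$.

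Two active windows $i<j$ *conflict* if $p_{n_j}>p_{n_i}$. Resolve all conflicts simultaneously: discard $i$ if
$$Z_{n_j}>8^{j-i}\,r_{n_j}(p_{n_i}),$$
and discard $j$ otherwise. The prices of the surviving windows are nonincreasing. For $n$ in window $i$, let $t_n=p_{n_j}$ for the first surviving window $j\ge i$. If there is none, let $t_n=0$.

Fix $\xi$ and an index $n$ in window $i$, and condition on $i$ being active. If $i$ were never discarded, regime $A_n$ would earn $\mathbb E[r_n(p_{n_i})]=O_{n_i}$. We bound the loss caused by each other window.

**An earlier window $h<i$.** It can discard $i$ only if it is active and the event $D=\{Z_{n_i}\le8^{i-h}r_{n_i}(p_{n_h})\}$ occurs. This event depends only on $s_{A_{n_i}}$. By the martingale property, the loss is at most
$$\alpha_h\,\mathbb E[Z_{n_i}\mathbf 1_D]\le\alpha_h\,8^{i-h}O_{n_h}=8^{i-h}L_h=8^{h-i}L_i\le8^{h-i}O_{n_i}.$$

**A later window $j>i$.** Condition on $s_{A_{n_i}}$, which fixes $p_{n_i}$ and $Z_{n_i}$. Window $j$ can discard $i$ only on the event
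$$E=\{r_{n_j}(p)>8^{j-i}r_{n_j}(p_{n_i})\ \text{ for some }p>p_{n_i}\text{ in the support of }v\}.$$
Under this conditioning, every price has revenue at most $Z_{n_i}$. By (A1) and Lemma 5.1, the set $E$ is upward closed in the remaining fields, and
$$\mathbb E[r_{n_j}(p_{n_i})\mathbf 1_E]\le8^{i-j}Z_{n_i}.$$
Since $n_i\le n<n_j$, we may apply (6) conditionally on $s_{A_n}$. This gives $\mathbb E[r_n(p_{n_i})\mathbf 1_E]\le\mathbb E[r_{n_j}(p_{n_i})\mathbf 1_E]$. Averaging over $s_{A_{n_i}}$, the loss is at most $8^{i-j}O_{n_i}$.

**Total.** The losses sum to at most $2\sum_{d\ge1}8^{-d}\,O_{n_i}=\frac27O_{n_i}$. Given $\xi$, regime $A_n$ therefore earns at least $\frac57\alpha_iO_{n_i}=\frac57L_i$. Finally, $\log_{64}(O_n/L_i)$ is uniform on $[0,1)$, so
$$\mathrm{Rev}_{A_n}\ge\frac57\cdot\frac{63}{64\ln64}\,O_n>\frac{O_n}6.\qquad∎$$

## 6 Conclusion

With a public signal, the worst-case cost of not knowing which data are real is the number of possible regimes. With a private signal, it is the length of the longest chain of regimes. Under affiliation, the cost along any one chain is constant, and for two regimes it is given exactly by the curve of [TTW26a].

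Three questions remain open.

- What is the optimal constant in Theorem 1.4? It lies between $1/6$ and the two-regime value of about $0.822$.
- Does Theorem 1.2 extend, up to a constant factor, to all downward-closed environments? Our revenue bound relies on submodularity.
- Our worst-case prior has a very large range of values. Some dependence on the range is necessary: if all positive values lie in $[1,V]$, ignoring the signal loses a factor of at most $1+\ln V$. What is the optimal ratio as a joint function of $m$ and $V$?

## References

[AD78] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[ALV19] S. N. Ali, G. Lewis, and S. Vasserman. Voluntary disclosure and personalized pricing. arXiv:1912.04774.

[AM02] L. Ausubel and P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 2002.

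[BPS23] M.-F. Balcan, S. Prasad, and T. Sandholm. Bicriteria multidimensional mechanism design with side information. arXiv:2302.14234.

[CM88] J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.

[Dye85] R. Dye. Disclosure of nonproprietary information. *Journal of Accounting Research*, 1985.

[Elk07] E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.

[FHL21] Y. Feng, J. Hartline, and Y. Li. Revelation gap for pricing from samples. *STOC*, 2021.

[FLLT18] H. Fu, C. Liaw, P. Lu, and Z. G. Tang. The value of information concealment. *SODA*, 2018.

[GL86] J. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies*, 1986.

[KLR+21] A. Krishnaswamy, H. Li, D. Rein, H. Zhang, and V. Conitzer. Classification with strategically withheld data. *AAAI*, 2021.

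[LMM25] I. Lobel, H. Moreira, and O. Mouchtaki. Randomly wrong signals: Bayesian auction design with ML predictions. arXiv:2502.08792.

[LV21] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM*, 2021.

[MW82] P. Milgrom and R. Weber. A theory of auctions and competitive bidding. *Econometrica*, 1982.

[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[NST12] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

[NW82] C. Newman and A. Wright. Associated random variables and martingale inequalities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1982.

[Par05] S. Parreiras. Correlated information, mechanism design and informational rents. *Journal of Economic Theory*, 2005.

[Sta86] R. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1986.

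[SV15] I. Sher and R. Vohra. Price discrimination through communication. *Theoretical Economics*, 2015.

[TTW26a] Z. G. Tang, Y. Tao, and S. Wang. Optimal pricing with unreliable signals. arXiv:2604.02758.

[TTW26b] Z. G. Tang, Y. Tao, and S. Wang. Pricing with an informed buyer. arXiv:2602.18038.

[WBX21] J. Wu, A. Badanidiyuru, and H. Xu. Auctioning with strategically reticent bidders. arXiv:2109.04888.
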